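\documentclass{article}

\usepackage{amsthm, amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\gns}{\mathrm{GNS}}
\newcommand{\stab}{\mathrm{Stab}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\avg}{\frac{1}{2\pi}\int_0^{2\pi}}

\title{The Gaussian Noise Sensitivity of Degree-$d$ Polynomials at Every Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

We determine, for every noise rate, the exact exponential rate at which the largest Gaussian noise sensitivity of a degree-$d$ polynomial threshold function approaches $1/2$ as $d$ grows. We show that in any number of variables, the sensitivity of such a function at noise rate $\epsilon\in(0,1)$ is at most
$$
\frac{1-\tau^d}{2},\qquad\textrm{where}\quad \tau=\frac{1-\epsilon}{1+\sqrt{2\epsilon-\epsilon^2}}.
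$$
The base $\tau$ is optimal for every $\epsilon$. In fact an example in two variables shows that the term $\tau^d$ is correct to within a factor of $O(1+d^{1/2}\epsilon^{1/4})$.

Noise sensitivity controls the low-degree part of the Hermite expansion. As a consequence of our bound, the least weight that a degree-$d$ polynomial threshold function can place on degrees up to $k$ is $\exp(-\Theta(d^2/k))$ throughout the range $4d\leq k\leq d^2/4$.

The closest earlier result is due to Kane \cite{Kane}, who improved on \cite{DRST,HKM} by proving the bound $d\theta/\pi$, with $\theta=\arccos(1-\epsilon)$. This is asymptotically sharp for fixed $d$ as $\epsilon\rightarrow0$, and it remains the better bound when $d\theta$ is small. However, no function has sensitivity above $1/2$, so at a given noise rate it says nothing once $d\geq \pi/(2\theta)$. Our bound is always nontrivial, and for $d\geq2$ it is strictly smaller than Kane's whenever his exceeds $1/3$.

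We know of two earlier ways to bound the distance from $1/2$ when $d^{-2}\leq\epsilon\leq1/2$. One is to correlate the threshold function with its defining polynomial, following Gotsman and Linial \cite{GL}, and to apply hypercontractivity (see \cite[Theorem 9.22]{OD}). This gives $\exp(-O(d))$. The other is to apply Kane's bound at $\theta=1/d$ and then Jensen's inequality to the Hermite weights. This gives $\exp(-O(d^2\epsilon))$. Our bound has the form $\exp(-\Theta(d\sqrt{\epsilon}))$, so for $d^{-2}\ll\epsilon\ll1$ it improves on the order of both exponents.

On the hypercube, the asymptotic Gotsman--Linial conjecture was recently proved in \cite{OpenAI}. It yields noise sensitivity at most $8d\sqrt{\epsilon}$ (see \cite[(1.14)]{CSTVZ}), which is likewise trivial once $d\sqrt{\epsilon}$ is large.

Several of our ingredients come from elsewhere. Restricting a polynomial to a random circle and treating it as a polynomial in $e^{i\phi}$ is Kane's idea. Complex rotation angles are used in \cite{CCLZ} to prove Bernstein--Markov inequalities. Lemma \ref{complexlem} is a spherical form of a classical identity for Hermite polynomials at complex Gaussian points, which is used for example in \cite{Gal}. The idea of studying $\sgn(p)$ by orthogonalizing polynomials against the weight $|p|$ is, to our knowledge, due to \cite{OpenAI}. We finish with the standard tensor power trick. The new step is the choice of analytic disc in Lemmas \ref{disclem} and \ref{avglem}, which lets us estimate the resulting test function with no loss depending on the dimension.

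\subsection{Basic Definitions}

Let $0<\epsilon<1$ and $\rho=1-\epsilon$. Let $X$ and $Y$ be independent standard Gaussian vectors in $\R^n$, and put $X'=\rho X+\sqrt{1-\rho^2}\,Y$. The noise sensitivity and noise stability of $f:\R^n\rightarrow\{-1,1\}$ are
$$
\gns_\epsilon(f):=\Pr(f(X)\neq f(X')),\qquad \stab_\rho(f):=\E[f(X)f(X')],
$$
so that $\stab_\rho(f)=1-2\gns_\epsilon(f)$. If $W^{j}(f)$ is the squared $L^2$ norm of the degree-$j$ part of the Hermite expansion of $f$, then $\sum_jW^j(f)=1$ and
\begin{equation}\label{spectral}
\stab_\rho(f)=\sum_{j\geq0}\rho^jW^j(f).
\end{equation}
We write $W^{\leq k}(f)=\sum_{j\leq k}W^j(f)$.

We use four parameters determined by $\rho$:
$$
\theta=\arccos\rho,\qquad \tau=\frac{\rho}{1+\sqrt{1-\rho^2}}=\tan\left(\frac\pi4-\frac\theta2\right),\qquad t=\log\frac1\tau,\qquad \lambda=\cot\theta.
$$
They satisfy
$$
\frac1\rho=\frac{\tau+\tau^{-1}}{2}=\cosh t,\qquad \sin\theta=\tanh t,\qquad \lambda=\frac{2\tau}{1-\tau^2}.
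$$

\subsection{Statement of Results}

For $d\geq1$, a degree-$d$ polynomial threshold function is a function $f=\sgn(p)$, where $p$ is a real polynomial of degree at most $d$ and $\sgn(0)=1$.

\begin{thm}\label{mainthm}
Every degree-$d$ polynomial threshold function $f$, in any number of variables, satisfies $\stab_\rho(f)\geq\tau^d$ for all $0<\rho<1$. Equivalently,
$$
\gns_\epsilon(f)\leq\frac12-\frac12\left(\frac{1-\epsilon}{1+\sqrt{2\epsilon-\epsilon^2}}\right)^d.
$$
\end{thm}

\begin{thm}\label{sharpthm}
The function $f_d(x_1,x_2)=\sgn(\mathrm{Re}\,(x_1+ix_2)^d)$ satisfies, for all $0<\rho<1$,
$$
\stab_\rho(f_d)\leq\left(1+\sqrt{\frac{\pi d\sin\theta}{2}}\right)\tau^d.
$$
Hence $\left(\inf_f\stab_\rho(f)\right)^{1/d}\rightarrow\tau$ as $d\rightarrow\infty$, where the infimum is over all degree-$d$ polynomial threshold functions.
\end{thm}

\begin{cor}\label{weightcor}
If $f$ is a degree-$d$ polynomial threshold function and $k\geq4d$, then
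$$
W^{\leq k}(f)\geq\frac13e^{-4d^2/k}.
$$
On the other hand, $W^{\leq k}(f_d)\leq\big(1+\sqrt{\pi d^2/(2k)}\big)e^{-d^2/(2k)}$ for every $k\geq1$.
\end{cor}

To check the comparison with \cite{Kane} made above, let $d\geq2$ and $\delta=d\theta>\pi/3$. We claim that $\tau^d>1-2\delta/\pi$, which is clear if $\delta\geq\pi/2$. Otherwise, since $t=\int_0^\theta\sec\phi\,d\phi$ is convex in $\theta$ and vanishes at $0$, we have $\tau^d\geq\tan^2(\pi/4-\delta/4)$. The function $\tan^2(\pi/4-\delta/4)-1+2\delta/\pi$ is strictly convex on $[0,\pi/2]$ and vanishes at $0$ and $\pi/3$, so it is positive beyond $\pi/3$.

We prove Theorem \ref{mainthm} in Section 2, Theorem \ref{sharpthm} in Section 3 and Corollary \ref{weightcor} in Section 4. Section 5 describes what remains open.

\section{Proof of the Noise Sensitivity Bound}

We first work on a sphere of large dimension. There we construct a polynomial $Q$ that has the same sign as $p$, and hence correlates well with $f$. By bounding $Q$ at a random complex point we show that it has little weight at high frequencies. This forces $f$ to have weight at low frequencies.

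Let $N\geq3$, let $S$ be the unit sphere in $\R^N$, and let $\sigma$ be its uniform probability measure. For $h\in L^2(\sigma)$, let $h_l$ be the component of $h$ in the spherical harmonics of degree $l$. We use three standard facts (see \cite[Chapters 1 and 2]{AH}).

\begin{enumerate}
\item The angle between two independent uniform points of $S$ has density $\kappa_N\sin^{N-2}\alpha$ on $[0,\pi]$, where $\kappa_N$ is a normalizing constant. Since $\sin\alpha\leq e^{-(\alpha-\pi/2)^2/2}$ on this interval, $\kappa_N\geq\sqrt{(N-2)/(2\pi)}$.

\item (The Funk--Hecke and Laplace formulas.) If $Q$ is a real polynomial and $(x,y)$ is a uniformly random pair of unit vectors with $x\cdot y=c$, then $\E[Q(x)Q(y)]=\sum_lP_l(c)\|Q_l\|_2^2$. Here
$$
P_l(c)=\sum_{0\leq j\leq l/2}\binom{l}{2j}c^{l-2j}(c^2-1)^j\,\E[U^{2j}],
$$
and $U$ is a coordinate of a uniform unit vector in $\R^{N-1}$.

\item (The Poisson formula.) For $x\in S$, the function $y\mapsto(1-\rho^2)/|y-\rho x|^N$ is a probability density with respect to $\sigma$. The operator on $L^2(\sigma)$ with this kernel sends $h$ to $\sum_l\rho^lh_l$.
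\end{enumerate}

Let $(a,b)$ be a uniformly random orthonormal pair in $\R^N$. For $\zeta\in\C\setminus\{0\}$ define
$$
x(\zeta)=\frac{\zeta+\zeta^{-1}}{2}\,a+\frac{\zeta-\zeta^{-1}}{2i}\,b,
\qquad\textrm{and let}\qquad Z=x(\sqrt\tau)\in\C^N.
$$
Thus $x(e^{i\phi})=a\cos\phi+b\sin\phi$ traces out a random great circle.

\begin{lem}\label{complexlem}
Every real polynomial $Q$ on $\R^N$ satisfies
$$
\sum_l\rho^{-l}\|Q_l\|_2^2\leq\E|Q(Z)|^2.
$$
\end{lem}
\begin{proof}
For $|\zeta|=1$, the points $x(\zeta)$ and $x(1/\zeta)$ form a uniformly random pair of unit vectors with inner product $(\zeta^2+\zeta^{-2})/2$. By the second fact,
$$
\E[Q(x(\zeta))Q(x(1/\zeta))]=\sum_lP_l\left(\frac{\zeta^2+\zeta^{-2}}{2}\right)\|Q_l\|_2^2.
$$
The sum is finite and both sides are Laurent polynomials in $\zeta$, so the identity holds for all $\zeta\neq0$. At $\zeta=\sqrt\tau$ we have $x(1/\zeta)=\overline Z$, so the left side is $\E|Q(Z)|^2$. The argument of $P_l$ is then $1/\rho$, and the formula for $P_l$ shows that $P_l(c)\geq c^l$ for $c\geq1$.
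\end{proof}

We next bound $Q(Z)$ in terms of pairs of real points. The M\"obius map
$$
M(\eta)=\frac{\tau+\eta}{1+\tau\eta}
$$
is holomorphic for $|\eta|<1/\tau$, preserves the unit circle, and sends $0$ to $\tau$. For real $\psi$, choose $\zeta_+$ and $\zeta_-$ with $\zeta_\pm^2=M(\pm e^{i\psi})$, and put
$$
x_\pm(\psi)=x(\zeta_\pm)\in S.
$$
These two points are determined up to sign. If $\Psi:S\times S\rightarrow[0,\infty)$ is continuous and even in each of its two arguments, we may therefore define
$$
J(\Psi)=\exp\left(\avg\log\Psi(x_+(\psi),x_-(\psi))\,d\psi\right),
$$
with $\exp(-\infty)=0$. Like $Z$, this quantity depends on $(a,b)$.

\begin{lem}\label{disclem}
Let $p$ be a real polynomial on $\R^N$ of degree at most $d$. Let $G(x,y)$ be a real polynomial that is homogeneous of degree $k$ in each of $x,y\in\R^N$. Put
$$
w(x)=\frac{|p(x)|+|p(-x)|}{2},\qquad\Psi(x,y)=w(x)w(y)G(x,y)^2.
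$$
Then for every orthonormal pair $(a,b)$,
$$
|p(Z)G(Z,Z)|^2\leq4\tau^{-d-2k}J(\Psi).
$$
\end{lem}
\begin{proof}
The function $\zeta^dp(x(\zeta))$ is a polynomial in $\zeta$, so there are polynomials $R_0$ and $R_1$ with
$$
\zeta^dp(x(\zeta))=R_0(\zeta^2)+\zeta R_1(\zeta^2).
$$
Adding and subtracting this identity at $\zeta$ and $-\zeta$, and using $x(-\zeta)=-x(\zeta)$, we find that
\begin{equation}\label{Rbound}
|R_j(\zeta^2)|\leq w(x(\zeta))\qquad\textrm{for }|\zeta|=1\textrm{ and }j=0,1.
\end{equation}
Taking $\zeta=\sqrt\tau$ instead shows that one of $R_0$ and $R_1$, call it $R$, satisfies $|R(\tau)|\geq\frac12\tau^{d/2}|p(Z)|$.

Let $v(\xi)=\frac{\xi+1}{2}a+\frac{\xi-1}{2i}b$, so that $v(\zeta^2)=\zeta x(\zeta)$. The function
$$
H(\eta)=R(M(\eta))\,R(M(-\eta))\,G\big(v(M(\eta)),v(M(-\eta))\big)^2
$$
is holomorphic on a neighborhood of the closed unit disc. By Equation \ref{Rbound} and the homogeneity of $G$,
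$$
|H(e^{i\psi})|\leq\Psi(x_+(\psi),x_-(\psi)).
$$
At $\eta=0$ both arguments of $G$ equal $\sqrt\tau Z$, so
$$
|H(0)|=|R(\tau)|^2\tau^{2k}|G(Z,Z)|^2\geq\frac14\tau^{d+2k}|p(Z)G(Z,Z)|^2.
$$
The lemma now follows from the inequality $\log|H(0)|\leq\avg\log|H(e^{i\psi})|\,d\psi$.
\end{proof}

The points $x_+$ and $x_-$ are correlated. The next lemma measures the cost of replacing them by independent points.

\begin{lem}\label{avglem}
If $\Psi:S\times S\rightarrow[0,\infty)$ is continuous and even in each argument, then
$$
\E[J(\Psi)]\leq\frac{2}{\pi\lambda\kappa_N(1-\tau^2)^N}\iint\Psi\,d\sigma\,d\sigma.
$$
\end{lem}
\begin{proof}
The sine of the angle between $x_+(\psi)$ and $x_-(\psi)$ is $s(\psi)=|\zeta_+^2-\zeta_-^2|/2$. Since $M(\eta)-M(-\eta)=2(1-\tau^2)\eta/(1-\tau^2\eta^2)$, we have
\begin{equation}\label{sine}
s(\psi)=\frac{1-\tau^2}{|1-\tau^2e^{2i\psi}|}=\frac{1}{\sqrt{1+\lambda^2\sin^2\psi}}.
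\end{equation}
Define $\alpha(\psi)\in(0,\pi)$ by $\cot\alpha(\psi)=\lambda\sin\psi$. Then $\sin\alpha(\psi)=s(\psi)$, so the angle between the two points is $\alpha(\psi)$ or $\pi-\alpha(\psi)$.

Let $A(\alpha)$ be the mean of $\Psi$ over pairs of unit vectors at angle $\alpha$. Evenness gives $A(\alpha)=A(\pi-\alpha)$. As the law of $(a,b)$ is rotation invariant, for each fixed $\psi$ we obtain
$$
\E[\Psi(x_+(\psi),x_-(\psi))]=A(\alpha(\psi)).
$$

Over $[0,2\pi]$, the mean of $\log|1-\tau^2e^{2i\psi}|$ is $0$ and the mean of $\log|\cos\psi|$ is $-\log2$. By Equation \ref{sine}, the geometric mean of $s(\psi)^N|\cos\psi|$ is therefore $(1-\tau^2)^N/2$. The inequality between the geometric and arithmetic means gives
$$
\frac{(1-\tau^2)^N}{2}J(\Psi)\leq\avg\Psi(x_+(\psi),x_-(\psi))\,s(\psi)^N|\cos\psi|\,d\psi.
$$
We take expectations and use the symmetry $\psi\mapsto\pi-\psi$ to get
$$
\frac{(1-\tau^2)^N}{2}\E[J(\Psi)]\leq\frac1\pi\int_{-\pi/2}^{\pi/2}A(\alpha(\psi))\,s(\psi)^N\cos\psi\,d\psi.
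$$
On this interval $\alpha(\psi)$ decreases from $\pi-\theta$ to $\theta$, with $\alpha'(\psi)=-\lambda s(\psi)^2\cos\psi$. So the right side equals
$$
\frac{1}{\pi\lambda}\int_\theta^{\pi-\theta}A(\alpha)\sin^{N-2}\alpha\,d\alpha.
$$
By the first fact, this is at most $(\pi\lambda\kappa_N)^{-1}\iint\Psi\,d\sigma\,d\sigma$.
\end{proof}

Together these lemmas give the result on the sphere, up to a constant factor.

\begin{lem}\label{spherelem}
Let $N$ be sufficiently large in terms of $\rho$. Let $p$ be a real polynomial on $\R^N$ of degree at most $d$ that is not identically zero on $S$, and let $h=\sgn(p)$. Then
$$
\sum_l\rho^l\|h_l\|_2^2\geq\frac{\tau^d}{20}.
$$
\end{lem}
\begin{proof}
Let $k\geq0$ be an integer, to be chosen later, and let $w$ be as in Lemma \ref{disclem}. Since $w>0$ almost everywhere on $S$, the form $\int g\tilde g\,w\,d\sigma$ is an inner product on the real homogeneous polynomials of degree $k$. This space has dimension $m=\binom{N+k-1}{k}$. Take an orthonormal basis $g_1,\ldots,g_m$ and set
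$$
G(x,y)=\sum_{j=1}^mg_j(x)g_j(y),\qquad Q(x)=p(x)G(x,x).
$$
Each $g_j^2$ is an even function, so
$$
\int hQ\,d\sigma=\sum_j\int|p|\,g_j^2\,d\sigma=\sum_j\int w\,g_j^2\,d\sigma=m.
$$
For $\Psi(x,y)=w(x)w(y)G(x,y)^2$, orthonormality also gives
$$
\iint\Psi\,d\sigma\,d\sigma=\sum_{i,j}\left(\int g_ig_jw\,d\sigma\right)^2=m.
$$
Lemmas \ref{complexlem}, \ref{disclem} and \ref{avglem} now show that
$$
\sum_l\rho^{-l}\|Q_l\|_2^2\leq\frac{8m}{\pi\lambda\kappa_N\tau^{d+2k}(1-\tau^2)^N}.
$$
By Cauchy--Schwarz,
$$
m^2=\Big(\sum_l\langle h_l,Q_l\rangle\Big)^2\leq\Big(\sum_l\rho^l\|h_l\|_2^2\Big)\Big(\sum_l\rho^{-l}\|Q_l\|_2^2\Big).
$$
Combining the last two inequalities,
\begin{equation}\label{negbin}
\sum_l\rho^l\|h_l\|_2^2\geq\frac{\pi\lambda\kappa_NB_k}{8}\,\tau^d,\quad\textrm{where}\quad B_k=\binom{N+k-1}{k}\tau^{2k}(1-\tau^2)^N.
\end{equation}

It remains to choose $k$. The numbers $B_k$ are the probabilities of a negative binomial distribution, whose variance is $N\tau^2/(1-\tau^2)^2=N\lambda^2/4$. By Chebyshev's inequality, at least $3/4$ of its mass lies within $\lambda\sqrt N$ of its mean. Hence some $k$ has $B_k\geq\frac{3}{4(2\lambda\sqrt N+1)}$. For this $k$, the coefficient of $\tau^d$ in Equation \ref{negbin} is at least
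$$
\frac{3\pi\lambda}{32(2\lambda\sqrt N+1)}\sqrt{\frac{N-2}{2\pi}}.
$$
As $N\rightarrow\infty$ this tends to $\frac{3\pi}{64\sqrt{2\pi}}=0.058\ldots$, which exceeds $1/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Let $f=\sgn(p)$ on $\R^n$. We may assume that $p\neq0$, since otherwise $f$ is constant. For $N>n$ define $h$ on $S$ by
$$
h(x)=f(\sqrt Nx_1,\ldots,\sqrt Nx_n).
$$
The projection of $S$ to the first $n$ coordinates is a ball, so the polynomial defining $h$ is not identically zero on $S$. Thus Lemma \ref{spherelem} applies for large $N$.

Let $x$ be uniform on $S$ and, given $x$, let $y$ have the Poisson density of the third fact. Then for large $N$,
\begin{equation}\label{poisson}
\E[h(x)h(y)]=\sum_l\rho^l\|h_l\|_2^2\geq\frac{\tau^d}{20}.
\end{equation}
Put $c=x\cdot y$. As functions of $y$, the quantities $c$ and $c^2-1/N$ are spherical harmonics of degrees $1$ and $2$. Therefore $\E[c]=\rho$ and $\E[c^2]-1/N=\rho^2(1-1/N)$. So $c$ has variance $(1-\rho^2)/N$, and it tends to $\rho$ in probability.

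By rotation invariance, $(x,y)$ has the law of $(a,\,ca+\sqrt{1-c^2}\,b)$ with $(a,b)$ independent of $c$. We may generate $(a,b)$ by applying Gram--Schmidt to two independent standard Gaussian vectors in $\R^N$. The law of large numbers then shows that the first $n$ coordinates of $\sqrt Nx$ and $\sqrt Ny$ converge jointly in distribution to $(X,X')$. The function $f$ is bounded, and it is continuous outside the null set $\{p=0\}$. Letting $N\rightarrow\infty$ in Equation \ref{poisson} thus gives
\begin{equation}\label{weak}
\stab_\rho(f)\geq\frac{\tau^d}{20}.
\end{equation}

This holds for all $n$ and $d$, which allows us to remove the constant. Consider the product $p(x^{(1)})\cdots p(x^{(L)})$ on $L$ disjoint sets of variables. It has degree at most $Ld$, and its sign equals $f(x^{(1)})\cdots f(x^{(L)})$ almost everywhere. By independence and Equation \ref{weak}, $\stab_\rho(f)^L\geq\tau^{Ld}/20$. Taking $L$-th roots and letting $L\rightarrow\infty$ gives $\stab_\rho(f)\geq\tau^d$.
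\end{proof}

\section{Proof of Sharpness}

\begin{proof}[Proof of Theorem \ref{sharpthm}]
Let $n=2$, and let $\Delta$ be the difference, modulo $2\pi$, of the polar angles of $X'$ and $X$. By rotation invariance, the polar angle of $X$ is uniform and independent of $\Delta$. At a point with polar angle $\phi$, the value of $f_d$ is $\sgn(\cos d\phi)$. The Fourier series of the square wave therefore gives
\begin{equation}\label{squarewave}
\stab_\rho(f_d)=\sum_{j=1,3,5,\ldots}\frac{8}{\pi^2j^2}\,\mu_{jd},\qquad\textrm{where}\quad\mu_m=\E[\cos m\Delta].
\end{equation}
The coefficients $8/(\pi^2j^2)$ in this sum add up to $1$.

We now compute $\mu_m$. At points of lengths $r$ and $r'$, the joint density of $(X,X')$ is
$$
\frac{1}{4\pi^2(1-\rho^2)}\exp\left(-\frac{r^2+r'^2-2\rho rr'\cos\Delta}{2(1-\rho^2)}\right).
$$
Substituting $(r,r')=(R\cos(\gamma/2),R\sin(\gamma/2))$ and integrating over $R$, we find that $\Delta$ has density
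$$
\frac{1-\rho^2}{2\pi}\int_0^{\pi/2}\frac{\sin\gamma\,d\gamma}{(1-\rho\sin\gamma\cos\Delta)^2}.
$$
Define $u\geq t$ by $\cosh u=1/(\rho\sin\gamma)$. Differentiating the Poisson kernel identity $\avg\frac{\cos m\phi\,d\phi}{\cosh u-\cos\phi}=\frac{e^{-mu}}{\sinh u}$ with respect to $u$ gives
$$
\avg\frac{\cos m\phi\,d\phi}{(1-\cos\phi/\cosh u)^2}=e^{-mu}(1+m\tanh u)\coth^3u.
$$
Finally let $v=\cos\gamma/\sqrt{1-\rho^2\sin^2\gamma}$, which decreases from $1$ to $0$ as $\gamma$ goes from $0$ to $\pi/2$. Since $\tanh u=\sqrt{1-\rho^2\sin^2\gamma}$, we have
$$
\frac{dv}{d\gamma}=-(1-\rho^2)\sin\gamma\coth^3u,\qquad1-v^2=\frac{\sinh^2t}{\sinh^2u}.
$$
Regarding $u$ as a function of $v$, we conclude that
\begin{equation}\label{mu}
\mu_m=\int_0^1e^{-mu}(1+m\tanh u)\,dv.
\end{equation}
As $\tanh u\leq u$, the integrand is nonincreasing in $m$. So Equation \ref{squarewave} gives $\stab_\rho(f_d)\leq\mu_d$.

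To bound $\mu_d$, observe that
$$
\frac{v^2}{2}\leq-\frac12\log(1-v^2)=\log\sinh u-\log\sinh t\leq(u-t)\coth t.
$$
With $\beta=d\tanh t=d\sin\theta$ and $y=d(u-t)$, this says that $y\geq\beta v^2/2$. Also $d\tanh u\leq\beta+y$, because $\tanh$ is $1$-Lipschitz. For $m=d$, the integrand in Equation \ref{mu} is thus at most
$$
\tau^de^{-y}(1+y+\beta)\leq\tau^d\left(1+\beta e^{-\beta v^2/2}\right).
$$
Integrating over $v$ gives $\mu_d\leq\tau^d(1+\sqrt{\pi\beta/2})$, which is the stated bound. The limit follows by combining it with Theorem \ref{mainthm}.
\end{proof}

\section{Proof of the Hermite Weight Bounds}

\begin{proof}[Proof of Corollary \ref{weightcor}]
For the lower bound, choose $\rho$ so that $t=4d/k\leq1$, and put $z=e^{-2d^2/k}$. Then $\tau^d=z^2$. For $t\leq1$ we have $\log\cosh t\geq\log(1+t^2/2)\geq3t^2/8$, and so $\rho^k\leq z^3$. Writing $W=W^{\leq k}(f)$, Theorem \ref{mainthm} and Equation \ref{spectral} give
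$$
z^2\leq\stab_\rho(f)\leq W+z^3(1-W).
$$
Therefore
$$
W\geq\frac{z^2-z^3}{1-z^3}=\frac{z^2}{1+z+z^2}\geq\frac{z^2}{3}.
$$

For the upper bound, choose $\rho$ so that $t=d/k$. Then $\rho^{-k}\leq e^{kt^2/2}$ and $\sin\theta\leq t$. By Equation \ref{spectral} and Theorem \ref{sharpthm},
$$
W^{\leq k}(f_d)\leq\rho^{-k}\stab_\rho(f_d)\leq\left(1+\sqrt{\pi dt/2}\right)e^{kt^2/2-dt},
$$
which is the claimed bound.
\end{proof}

\section{Conclusion}

At every noise rate, the least Gaussian noise stability of a degree-$d$ polynomial threshold function lies between $\tau^d$ and $(1+\sqrt{\pi d\sin\theta/2})\tau^d$. We have not determined the factor in front of $\tau^d$.

One may also ask whether $\stab_\rho(f)\geq\frac4\pi\arctan(\tau^d)$ always holds. This inequality would be exact for halfspaces through the origin, and it would contain both Theorem \ref{mainthm} and Kane's bound. We have no proof of it.

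Finally, we do not know whether the noise stability on the hypercube is always at least $\exp(-O(d\sqrt\epsilon))$ for small $\epsilon$. Such a bound would extend the theorem of \cite{OpenAI} to the range considered here. The test function of Lemma \ref{spherelem} has a natural analogue on the hypercube, but our estimate for it relies on great circles, and we know of no substitute for them there.

\end{document}
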